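# A Short Proof of the Nonparametric Learning Theorem for Nonlinear Output Feedback Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Guay, and Braatz proposed a regulator that learns the steady-state behavior of a nonlinear output feedback system from a Hankel matrix of internal model states. This article gives a short, self-contained proof of their main theorem: for any relative degree, the regulator achieves global robust output regulation and admits a strict Lyapunov function. The hypotheses are those used in the original proof. The exosystem has simple imaginary eigenvalues, the uncertainties lie in compact sets, the steady-state input is polynomial with a known number of nonvanishing modes, and the inverse dynamics are input-to-state stable with a locally quadratic dissipation rate. The main simplification is to estimate the learning law with the measured Hankel matrix, without expanding around its steady state. The resulting Lyapunov function is quadratic in every error coordinate except the state of the inverse dynamics. The original regulator contains the high-frequency gain; a variant that needs only positive bounds on this gain is also covered.

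## I. Introduction

Output regulation asks for a feedback law that tracks references and rejects disturbances produced by an exosystem. The internal model principle settles the linear problem [4], and the regulator equations of [5] underlie the nonlinear theory [6]. When the exosystem is uncertain, a generic internal model can be used [7], [8]. It consists of a stable linear filter followed by a nonlinear map, which is in general only known to exist. For constructive designs see [9], and for the related Hankel matrix observers see [10].

Wang, Guay, Chen, and Braatz [2] computed this map online by a gradient flow and solved the global problem for relative degree one. Wang, Guay, and Braatz [1, Theorem 1] extended the design to higher relative degree. Their proof describes the steady state through two Sylvester equations and a Krylov factorization. It changes the supply rate twice and estimates a new Lyapunov function at each backstepping step. For the learning law it relies on [2, Lemma 4], using a seven-term perturbation of the steady-state gradient flow and a logarithmic Lyapunov function. The later result [3, Theorem 3.1] has a static map in place of the learning law. It retains the Sylvester equations, both changes of supply rate, and the stepwise estimates.

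This article proves [1, Theorem 1] for the same regulator, in the same coordinates, without using any result of [1]–[3]. There are three simplifications.

1. The residual that drives the learning law is linear in the internal model state. Keeping the measured Hankel matrix in the dissipation term shows that the squared parameter error is already a suitable Lyapunov function. The perturbation expansion and the logarithm disappear.
2. The steady state of the internal model is the list of derivatives of one scalar signal. This gives the required identities and uniform bounds without Sylvester equations or Krylov matrices.
3. All unmeasured terms enter the backstepping errors through one scalar. A single identity handles all of these errors, and a single change of supply rate suffices.

The tools are classical. Completing the square in a gradient law is standard in adaptive control [11]. The Vandermonde factorization of a Hankel matrix belongs to Prony's method, and a form of it appears in [1, Lemma 2]. The change of supply rate is due to Sontag and Teel [12], and the case needed here is reproved. Nonlinear damping and the skew-symmetric form of the backstepping errors are from [13]. The contribution is the shorter argument assembled from them.

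Section II gives the setting, Section III the proof, Section IV an example, and Section V the conclusion.

**Notation:** $\|\cdot\|$ is the Euclidean or induced norm, and $\operatorname{col}$ stacks vectors. The letter $c$ denotes positive constants that may change between occurrences. They never depend on time, on initial conditions, on the values of the uncertainties within their given sets, or on the feedback gains $k$ and $\rho$.

## II. Problem Formulation and Preliminaries

### A. System Model and Problem Formulation

The plant and exosystem are

$$
\begin{aligned}
\dot z&=f(z,y,v,w), & \dot x&=A_cx+g(z,y,v,w)+B_cbu,\\
\dot v&=S(\sigma)v, & y&=x_1,\qquad e=y-h(v,w).
\end{aligned}\tag{1}
$$

Here $z\in\mathbb R^{n_z}$, $x\in\mathbb R^r$ with $r\ge1$, $u,e\in\mathbb R$, and $b>0$. The matrix $A_c$ has ones on its superdiagonal and zeros elsewhere, and $B_c=\operatorname{col}(0,\dots,0,1)$. The maps $f,g,h$ are smooth and $S$ is continuous. The parameters $w,\sigma$ are constant, and $\mu=\operatorname{col}(v,w,\sigma)$.

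**Problem 1.** Given compact sets $\mathbb V,\mathbb W,\mathbb S$, find a controller driven by $e$ with the following property. For every $\mu(0)\in\mathbb V\times\mathbb W\times\mathbb S$ and all initial states of the plant and controller, the solution exists and is bounded on $[0,\infty)$, and $e(t)\to0$.

### B. Assumptions

**Assumption 1.** For each $\sigma\in\mathbb S$, the eigenvalues $s_j$ of $S(\sigma)$ are simple and have zero real part.

By compactness, the gaps between the $s_j$ are bounded away from zero. Hence $e^{St}=\sum_je^{s_jt}\prod_{l\ne j}(S-s_lI)/(s_j-s_l)$ is uniformly bounded. The values $\mu(t)$, $t\in\mathbb R$, of all admissible trajectories therefore form a bounded set $\mathbb K$.

**Assumption 2.** There are globally defined smooth functions $z^\star(\mu)$, $x^\star(\mu)$, $u^\star(\mu)$, with $x_1^\star=h$, that solve (1) along the trajectories of the exosystem.

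Put $\bar z=z-z^\star$ and
$$\bar f(\bar z,e,\mu)=f(z^\star+\bar z,h+e,v,w)-f(z^\star,h,v,w),$$
and define $\bar g$ from $g$ in the same way.

**Assumption 3 (Minimum phase).** There is a $C^1$, positive definite, radially unbounded function $W(\bar z)$ such that, for all $\mu\in\mathbb K$,

$$
\frac{\partial W}{\partial\bar z}\bar f(\bar z,e,\mu)\le-\Delta(\bar z)\|\bar z\|^2+\gamma(e)e^2,\tag{2}
$$

where $\Delta>0$ and $\gamma\ge1$ are continuous and $\Delta(\bar z)\|\bar z\|^2$ is radially unbounded.

**Assumption 4.** The function $u^\star$ is a polynomial in $v$.

The controller contains the input-driven filter [14]

$$
\dot{\hat x}=A\hat x+B_cu,\qquad A=A_c-\lambda\,[1,0,\dots,0],\tag{3}
$$

where $\lambda\in\mathbb R^r$ makes $A$ Hurwitz. With the convention $\hat x_{r+1}=u$, this reads $\dot{\hat x}_i=\hat x_{i+1}-\lambda_i\hat x_1$.

If $H$ is Hurwitz and $\varphi$ is bounded and continuous, then $\dot\zeta=H\zeta+\varphi$ has exactly one solution that is bounded on $\mathbb R$:

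$$
\zeta(t)=\int_0^\infty e^{Hs}\varphi(t-s)\,ds.\tag{4}
$$

Let $\hat x^\star$ be this solution of (3) for $u=u^\star(\mu(t))$, and set $\hat x^\star_{r+1}=u^\star$. By Assumptions 1 and 4, $\hat x_2^\star$ is a finite sum of imaginary exponentials.

**Assumption 5.** There is $n\ge1$ such that, for every admissible $\mu(0)$,
$$\hat x_2^\star(t)=\sum_{j=1}^nC_je^{\imath\omega_jt},$$
with distinct real $\omega_j$ and nonzero $C_j$, which may depend on $\mu(0)$.

**Remark 1.** Inequality (2) is the form of input-to-state stability (ISS) used in [1, Remarks 1 and 3]. It also follows from [2, Assumption 2] or [3, Assumption 2.5]. Bare ISS would not suffice for the theorem. Appending $\dot z_0=-z_0^3$ to a plant preserves ISS, but nonzero solutions of this equation are not square integrable, so no controller could achieve (14) below.

The normalizations at the origin imposed in [1] are not needed here. In particular, $0\in\mathbb V$ is not required. This matters because, under those normalizations, $v(0)=0$ gives $u^\star\equiv0$ and violates Assumption 5.

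### C. Generic Internal Model Design

Choose a real Hurwitz polynomial $P_M(s)=s^{2n}+\sum_{j=1}^{2n}m_js^{j-1}$. Let $M$ be its companion matrix, with last row $-(m_1,\dots,m_{2n})$, and let $N=\operatorname{col}(0,\dots,0,1)$. The internal model is

$$
\dot\eta=M\eta+N\hat x_2,\qquad\eta\in\mathbb R^{2n}.\tag{5}
$$

Let $\eta^\star$ be its bounded solution for the input $\hat x_2^\star$. Define $a=\operatorname{col}(a_1,\dots,a_n)$ by
$$s^n+\sum_{j=1}^na_js^{j-1}=\prod_{j=1}^n(s-\imath\omega_j).$$
Since $\hat x_2^\star$ is real, its frequencies are symmetric about zero, so $a$ is real.

Write $\eta=\operatorname{col}(\eta_-,\eta_+)$ with $\eta_\pm\in\mathbb R^n$. For $\hat a\in\mathbb R^n$, let $\Phi(\hat a)$ be the companion matrix with last row $-\hat a^\top$. The Hankel matrix and the output map are

$$
\Theta(\eta)=[\eta_{l+m-1}]_{l,m=1}^n,\qquad
\chi(\eta,\hat a)=[1,0,\dots,0]\,P_M(\Phi(\hat a))\,\eta_-.
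$$

### D. Error Dynamics

Let $\tilde\eta=\eta-\eta^\star$. The coordinates of [1] are

$$
\bar x=b^{-1}(x-x^\star)-(\hat x-\hat x^\star),\qquad
\bar\eta=\tilde\eta-b^{-1}Ne,
$$

together with $\bar x_c=\operatorname{col}(\bar\eta,\bar x)$ and $\bar Z=\operatorname{col}(\bar z,\bar x_c)$. Set $\bar x_2=0$ if $r=1$. Differentiation gives $\dot{\bar z}=\bar f$ and

$$
\begin{aligned}
\dot{\bar x}&=A\bar x+b^{-1}(\lambda e+\bar g),\\
\dot{\bar\eta}&=M\bar\eta-N\bar x_2+b^{-1}(MNe-N\bar g_1),\\
\dot e&=b(\hat x_2-\hat x_2^\star)+b\bar x_2+\bar g_1.
\end{aligned}\tag{6}
$$

The terms that will have to be dominated are collected in
$$R=\|\bar Z\|^2+e^2+\|\bar g\|^2.$$

**Lemma 1.** *Under Assumptions 1–5, there are a $C^1$, positive definite, radially unbounded function $V(\bar Z)$ and a smooth function $\rho_0\ge1$ such that, for any input $u$,*

$$
\dot V\le-R+\rho_0(e)e^2.\tag{7}
$$

*Proof.* By (6), $\dot{\bar x}_c=M_c\bar x_c+G$, where $M_c$ is block triangular and Hurwitz, and $\|G\|^2\le c(e^2+\|\bar g\|^2)$. Take $P>0$ with $PM_c+M_c^\top P=-2I$, and set
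$$V=\bar x_c^\top P\bar x_c+\int_0^{W(\bar z)}q(s)\,ds,$$
with a continuous $q\ge1$ to be chosen. Write $D=\Delta(\bar z)\|\bar z\|^2$ and $E=\gamma(e)e^2$. Then

$$
\begin{aligned}
\dot V+R&\le c(\|\bar z\|^2+e^2+\|\bar g\|^2)+q(W)(E-D)\\
&\le\ell(\bar z,e)(D+E)+q(W)(E-D).
\end{aligned}
$$

Here $\ell\ge0$ is locally bounded and independent of $\mu$ and $q$. It exists because $\Delta$ is continuous and positive, and $\bar g$ vanishes at $(\bar z,e)=0$ and is locally Lipschitz, uniformly over $\mathbb K$.

On the set $2E\le D$, a bound on $W$ bounds $\bar z$, hence $e$, hence $\ell$. We can therefore choose $q$ so that $q(W)\ge3\ell$ on this set. This gives $\dot V+R\le\frac12(3\ell-q(W))D\le0$ there.

On the set $D<2E$, we have $\dot V+R\le(3\ell+q(W))\gamma(e)e^2$, and a bound on $e$ bounds $\bar z$. The coefficient of $e^2$ is thus at most a locally bounded function of $e$. Let $\rho_0\ge1$ be a smooth majorant of that function. ∎

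## III. Main Results

### A. The Steady-State Hankel Equation

**Lemma 2.** *Under Assumptions 1, 2, 4, and 5, the matrix $\Theta(\eta^\star)$ is invertible at all times, and*

$$
\Theta(\eta^\star)a+\eta_+^\star=0,\qquad
\chi(\eta^\star,a)=\hat x_2^\star,\qquad
\|\eta^\star\|+\|a\|+\|\Theta(\eta^\star)^{-1}\|\le c.\tag{8}
$$

*Proof.* Put $p(t)=\sum_jp_je^{\imath\omega_jt}$ with $p_j=C_j/P_M(\imath\omega_j)\ne0$. Then $P_M(d/dt)p=\hat x_2^\star$. By the companion form of (5) and uniqueness of its bounded solution,
$$\eta^\star=\operatorname{col}(p,\dot p,\dots,p^{(2n-1)}).$$

The equation $p^{(n)}+\sum_ja_jp^{(j-1)}=0$ and its first $n-1$ derivatives are the rows of the first identity. The same equation gives $\dot\eta_-^\star=\Phi(a)\eta_-^\star$, so $\chi(\eta^\star,a)=P_M(d/dt)p=\hat x_2^\star$.

The $(l,m)$ entry of $\Theta(\eta^\star)$ is $p^{(l+m-2)}$. With the invertible Vandermonde matrix $T_{lj}=(\imath\omega_j)^{l-1}$, this means
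$$\Theta(\eta^\star(t))=T\operatorname{diag}(p_je^{\imath\omega_jt})\,T^\top.$$
Thus $|\det\Theta(\eta^\star(t))|$ is positive and independent of $t$.

Apply (4) to (3) and then to (5). This shows that $\eta^\star$ is uniformly bounded and, by dominated convergence, that $\eta^\star(0)$ is continuous in $\mu(0)$. By compactness, $|\det\Theta(\eta^\star)|$ has a uniform positive lower bound. Cramer's rule then bounds the inverse, and $a=-\Theta(\eta^\star)^{-1}\eta_+^\star$ is bounded as well. ∎

### B. Nonparametric Learning in Robust Output Regulation

Fix $k_a>0$ and an upper bound $\delta$ for all values of $\|\operatorname{col}(\eta^\star,a)\|^2$. Let $\Psi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The learning law and the truncated output map are

$$
\begin{aligned}
\dot{\hat a}&=-k_a\Theta(\eta)^\top[\Theta(\eta)\hat a+\eta_+],\\
\chi_s(\eta,\hat a)&=\chi(\eta,\hat a)\,\Psi\big(\delta+1-\|\operatorname{col}(\eta,\hat a)\|^2\big).
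\end{aligned}\tag{9}
$$

Given a number $k$ and a smooth function $\rho$, set $\epsilon_1=e$, $\epsilon_{i+1}=\hat x_{i+1}-\alpha_i$, and

$$
\begin{aligned}
\alpha_1&=-k\rho(e)e+\chi_s(\eta,\hat a),\\
\alpha_i&=-b_{i-1}\epsilon_{i-1}-\epsilon_i+\lambda_i\hat x_1+\mathcal D\alpha_{i-1}-\tfrac12\beta_i^2\epsilon_i,\qquad2\le i\le r,\\
u&=\alpha_r.
\end{aligned}\tag{10}
$$

Here $b_1=b$, $b_i=1$ for $i\ge2$, $\beta_i=\partial\alpha_{i-1}/\partial e$, and

$$
\mathcal D\alpha_{i-1}=b\beta_i(\epsilon_2-k\rho(e)e)
+\sum_{j<i}\frac{\partial\alpha_{i-1}}{\partial\hat x_j}\dot{\hat x}_j
+\frac{\partial\alpha_{i-1}}{\partial\eta}\dot\eta
+\frac{\partial\alpha_{i-1}}{\partial\hat a}\dot{\hat a}.\tag{11}
$$

The dotted variables stand for the right-hand sides of (3), (5), and (9). Each $\alpha_i$ is therefore a smooth function of $(e,\hat x_1,\dots,\hat x_i,\eta,\hat a)$. Write $\epsilon=\operatorname{col}(\epsilon_1,\dots,\epsilon_r)$, and note that $\epsilon_{r+1}=0$.

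**Remark 2.** This is the regulator (22)–(24) of [1], written in measured variables and with misprinted indices corrected. The sign of $u$ follows [1, (22b)]; the minus sign in the statement of [1, Theorem 1] is a misprint. For $i\ge3$, the printed recursion contains derivatives $\dot\epsilon_j$, which involve the unmeasured $\dot e$, and (11) is its implementable form. Treating those derivatives as available would only change the functions $\beta_i$ in (15) below. The estimate (16) holds for arbitrary $\beta_i$.

The next lemma is the entire analysis of the learning law. Put
$$\bar a=\hat a-a,\qquad\vartheta=\frac{\|\bar a\|}{\sqrt{1+\|\bar a\|^2}}.$$

**Lemma 3.** *Under Assumptions 1, 2, 4, and 5, along (9),*

$$
\frac{d}{dt}\|\bar a\|^2\le-c^{-1}\vartheta^2+c\|\tilde\eta\|^2,\tag{12}
$$

$$
|\chi_s(\eta,\hat a)-\hat x_2^\star|\le c(\vartheta+\|\tilde\eta\|).\tag{13}
$$

*Proof.* Since $\Theta$ is linear, (8) gives
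$$\Theta(\eta)\hat a+\eta_+=\Theta(\eta)\bar a+\nu,\qquad\nu=\Theta(\tilde\eta)a+\tilde\eta_+,\qquad\|\nu\|\le c\|\tilde\eta\|.$$
Completing the square yields
$$\frac{d}{dt}\|\bar a\|^2=-2k_a(\Theta(\eta)\bar a)^\top(\Theta(\eta)\bar a+\nu)\le-k_a\|\Theta(\eta)\bar a\|^2+k_a\|\nu\|^2.$$

Next, $\bar a=\Theta(\eta^\star)^{-1}[\Theta(\eta)\bar a-\Theta(\tilde\eta)\bar a]$. Take norms and divide by $\sqrt{1+\|\bar a\|^2}\ge\max\{1,\|\bar a\|\}$ to obtain
$$\vartheta\le c\big(\|\Theta(\eta)\bar a\|+\|\tilde\eta\|\big).$$
Squaring this and substituting into the derivative bound gives (12).

The function $\chi_s$ is smooth with compact support, so it is bounded and globally Lipschitz. Also $\chi_s(\eta^\star,a)=\hat x_2^\star$, by (8) and the choice of $\delta$. Changing one argument at a time bounds the left side of (13) by $c\|\tilde\eta\|+c\min\{1,\|\bar a\|\}$. Finally, $\min\{1,\|\bar a\|\}\le\sqrt2\,\vartheta$. ∎

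**Theorem 1** ([1, Theorem 1]). *Under Assumptions 1–5, there are a smooth function $\rho_0\ge1$, a number $k_0>0$, and a $C^1$, positive definite, radially unbounded function $U(\bar Z,\epsilon,\bar a)$ with the following property. For every smooth $\rho\ge\rho_0$ and every $k\ge k_0$, the regulator (3), (5), (9)–(11) solves Problem 1, and*

$$
\dot U\le-\|\bar Z\|^2-\sum_{i=1}^r\epsilon_i^2-\frac{\|\bar a\|^2}{1+\|\bar a\|^2}\tag{14}
$$

*for every admissible $\mu(0)$. In particular, $(\bar Z,\epsilon,\bar a)=0$ is uniformly globally asymptotically stable.*

The term $\alpha_{\bar a}(V_{\bar a})$ in the inequality of [1] is a constant multiple of $\vartheta^2$ [1, Remark 4]. A constant multiple of $U$ therefore satisfies that inequality with the same gains.

*Proof.* Define the scalar
$$d=b\big(\chi_s(\eta,\hat a)-\hat x_2^\star\big)+b\bar x_2+\bar g_1.$$
By (6) and (10), $\dot e=b(\epsilon_2-k\rho e)+d$. The chain rule then gives $\dot\alpha_{i-1}=\mathcal D\alpha_{i-1}+\beta_id$, so

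$$
\dot\epsilon_i=b_i\epsilon_{i+1}-b_{i-1}\epsilon_{i-1}-\epsilon_i-\tfrac12\beta_i^2\epsilon_i-\beta_id,\qquad2\le i\le r.\tag{15}
$$

The products $\epsilon_i\epsilon_{i+1}$ cancel in the derivative of $\|\epsilon\|^2$, leaving

$$
\begin{aligned}
\frac{d}{dt}\|\epsilon\|^2&=-2bk\rho e^2+2ed-\sum_{i=2}^r\big[2\epsilon_i^2+(\beta_i\epsilon_i+d)^2-d^2\big]\\
&\le-\|\epsilon\|^2-(2bk\rho-2)e^2+rd^2.
\end{aligned}\tag{16}
$$

Since $\tilde\eta=\bar\eta+b^{-1}Ne$, we have $\|\tilde\eta\|^2\le cR$, and (13) gives $d^2\le c(\vartheta^2+R)$. By (12), we can choose first $\kappa_1>0$ and then $\kappa_2>1$, both independent of $k$ and $\rho$, such that
$$rd^2+\kappa_1\frac{d}{dt}\|\bar a\|^2\le-\vartheta^2+(\kappa_2-1)R.$$

Take $V$ and $\rho_0$ from Lemma 1 and set
$$U=\|\epsilon\|^2+\kappa_1\|\bar a\|^2+\kappa_2V(\bar Z).$$
Adding the last inequality, (16), and $\kappa_2$ times (7) yields

$$
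\dot U\le-R-\|\epsilon\|^2-\vartheta^2-(2bk\rho-2-\kappa_2\rho_0)e^2.\tag{17}
$$

This proves (14) with $k_0=(2+\kappa_2)/(2b)$.

By (14), $(\bar Z,\epsilon,\bar a)$ is bounded on the maximal interval of existence. Hence so are $z$, $\eta$, $\hat a$, and $\hat x_1=\hat x_1^\star+b^{-1}e-\bar x_1$. The relations $\hat x_{i+1}=\epsilon_{i+1}+\alpha_i$ then bound $\hat x_2,\dots,\hat x_r,u$ in turn, and $x=x^\star+b(\bar x+\hat x-\hat x^\star)$ is bounded too. The solution therefore exists and is bounded on $[0,\infty)$.

The right side of (14) is negative definite, and neither it nor $U$ depends explicitly on $t$ or $\mu$. Lyapunov's theorem [15, Theorem 4.9] gives uniform global asymptotic stability, and in particular $e\to0$. ∎

The same computation gives the dynamic gain version, [1, Corollary 1].

**Corollary 1.** *Under Assumptions 1–5, let $\rho\ge\rho_0$ be smooth. Generate $k$ by $\dot k=\rho(e)e^2$ from any initial value, and add $(\partial\alpha_{i-1}/\partial k)\dot k$ to (11). The resulting regulator solves Problem 1.*

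*Proof.* Relations (15)–(17) are unchanged. Hence the derivative of $U+b(k-k_0)^2$ is at most the right side of (14). As before, all states are bounded. Since $e$ is square integrable and $\dot e$ is bounded, $e\to0$. ∎

The gain $b$ is described as unknown in [1], although the regulator there contains it. A small change removes this dependence.

**Corollary 2.** *Let Assumptions 1–5 hold, and suppose only that $b\in[b_-,b_+]$ with known $b_+\ge b_->0$. Choose $\delta$ for $b=b_-$. In (10)–(11), replace $b$ by $0$ and multiply the term $\frac12\beta_i^2\epsilon_i$ by $L=3rb_+k\rho(e)$. Then the conclusions of Theorem 1 hold, with $\rho_0$ and $k_0$ independent of $b$.*

*Proof.* The signals $\hat x^\star$ and $\eta^\star$ are proportional to $1/b$, while $a$ and $M_c$ do not depend on $b$. Lemmas 1–3 therefore hold uniformly on $[b_-,b_+]$.

Equation (15) now has $b_1=0$, and its last two terms become $-\frac12L\beta_i^2\epsilon_i-\beta_i\dot e$. Completing squares gives
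$$\frac{d}{dt}\|\epsilon\|^2\le2e\dot e-2\sum_{i=2}^r\epsilon_i^2+\frac{r\dot e^2}{L}.$$
We still have $\dot e=b(\epsilon_2-k\rho e)+d$. For $\rho\ge1$ and $k\ge\max\{2b_+,1/b_+\}$, it follows that
$$2e\dot e\le\tfrac12\epsilon_2^2+(2b^2+1-2bk\rho)e^2+d^2,\qquad\frac{r\dot e^2}{L}\le\tfrac12\epsilon_2^2+bk\rho e^2+d^2.$$
Thus
$$\frac{d}{dt}\|\epsilon\|^2\le-\|\epsilon\|^2-(b_-k\rho-2b_+^2-2)e^2+2d^2.$$
Use this in place of (16). The rest of the proof of Theorem 1 applies, with $k_0=\max\{2b_+,\,1/b_+,\,(2b_+^2+2+\kappa_2)/b_-\}$. ∎

## IV. Practical Example

The assumptions can be checked by hand for the virtual synchronous generator considered in [1]:
$$J\ddot y=u-D_0\dot y-P_0\sin y+v_1,\qquad\dot v_1=\sigma v_2,\quad\dot v_2=-\sigma v_1,\qquad e=y-y_r.$$
Here $J>0$, and $w=(D_0,P_0,y_r)$ is constant. Take compact uncertainty sets on which $\sigma>0$, $v(0)\ne0$, and $P_0\sin y_r\ne0$.

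The coordinates $x_1=y$, $x_2=\dot y+D_0y/J$ give the form (1), with $r=2$, $b=1/J$, and no $z$-subsystem. The steady state is $x^\star=\operatorname{col}(y_r,D_0y_r/J)$, $u^\star=P_0\sin y_r-v_1$, so Assumptions 1–4 hold.

The transfer function from $u$ to $\hat x_2$ is $(s+\lambda_1)/(s^2+\lambda_1s+\lambda_2)$, which has no zero on the imaginary axis. Assumption 5 thus holds with $n=3$ and frequencies $0,\pm\sigma$. With the gains of Theorem 1, $y\to y_r$ and $\hat a\to\operatorname{col}(0,\sigma^2,0)$ from every initial state of the plant and controller.

## V. Conclusion

Under Assumptions 1–5, the regulation theorem of [1] follows by adding three dissipation inequalities: (7) for the inverse dynamics and filters, (12) for the learning law, and (16) for the backstepping errors. The learning law needs no specially constructed Lyapunov function. Its squared error dissipates at the bounded rate $\vartheta^2$, which is enough to dominate the error in the truncated output map.
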